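# Exact Inference in Randomly Perturbed Credal Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference with the strong extension of a credal network is NP-hard, even for trees with ternary variables. This article shows that the junction tree method nevertheless extends to credal networks after a small random perturbation. Take any network with bounded treewidth and a bounded number of values per variable. Contaminate each imprecise local credal set with a random density of weight $\epsilon$, and attach to each cluster of a junction tree a random likelihood with values in $[1,1+\epsilon]$. The random numbers have a sufficiently large polynomial number of bits. Precise tables, including deterministic ones, are left untouched. An algorithm is presented that always returns the exact upper posterior expectation in the perturbed network. With probability at least $1-\delta$, it runs in time polynomial in the input length, $1/\epsilon$ and $1/\delta$. The bound holds even though the posterior credal set of a ternary variable may have exponentially many vertices for every outcome of the perturbation.

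*Key words:* Credal networks; Strong extension; Junction trees; Exact inference; Smoothed analysis; Condition numbers.

## 1 Introduction

Credal networks were proposed as a counterpart of Bayesian networks for imprecise beliefs [4]. Much of the usefulness of Bayesian networks comes from one algorithmic fact: exact inference takes polynomial time when the treewidth is bounded [10].

Strong extensions of credal networks do not inherit this fact. Exact inference is polynomial for polytrees with binary variables [7], but it is NP-hard for general polytrees [5] and even for trees with ternary variables [12]. General exact methods rely on pruned enumeration [5,13] or on branch-and-bound [6]. For bounded treewidth and a bounded number of values, Mauá, de Campos and Zaffalon obtained a fully polynomial approximation scheme [13], whose time bound is exponential in the number of correct digits.

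The main contribution of this article (Theorem 2) is an exact algorithm for networks with these two bounds that has polynomial *smoothed* complexity. The graph may have any number of loops, the evidence is arbitrary, and the local credal sets are arbitrary polytopes. Three restrictions should be kept in mind:

- The answer is exact for the perturbed network.
- The perturbation includes weak random likelihoods on the clusters of a junction tree.
- The degree of the polynomial depends on the treewidth and on the number of values.

Cozman [4, Sections 7.2 and 7.3] discusses two tools for strong extensions: pruning of messages by convex hulls, and the gradient of the posterior. Convex hulls alone are insufficient, even after perturbation (Proposition 11). The algorithm presented here uses the gradient to decide what to prune. Suppose a solution is known whose value is within $T$ of the optimum. Then all competitive messages lie in a small box around the messages of that solution, and the sides of the box can be read from the gradient. Polynomially many messages from the box suffice to halve $T$, and their number does not grow as $T$ decreases.

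Several ingredients come from other fields. Smoothed analysis is due to Spielman and Teng [15]. The form of the time bound follows Beier and Vöcking [3], and Loff and Skomra [11] give a recent example of an analysis through a condition number. Refinement around a current solution follows the proximity-scaling method of Hochbaum and Shanthikumar [8]. The last pruning step uses barycentric spanners [2], in the manner of geometric coresets [1].

## 2 Article roadmap

Sections 3 and 4 fix notation. Section 5 defines the perturbation and states the main theorem. Section 6 presents a deterministic algorithm whose cost is governed by a condition number, and Section 7 bounds that number for perturbed networks. Section 8 contains two negative results, and Section 9 concludes. Proofs are collected in Appendix A.

## 3 Terminology and notation roadmap

Two constants are fixed throughout: every variable has at most $k$ values, and every cluster of a junction tree has at most $d$ variables. Constants hidden in $O(\cdot)$, and the degrees of all polynomials, depend only on $k$ and $d$. Input numbers are rational and written in binary.

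Derivatives are compared through the signed square root $\psi(x)=\operatorname{sign}(x)\sqrt{|x|}$. Two elementary facts are used repeatedly:

$$|\psi(x)-\psi(y)|^2\le t\quad\Longrightarrow\quad |x-y|\le 2\sqrt{t|x|}+t, \tag{1}$$

$$|\psi(x)-\psi(y)|^2\le \frac{2(x-y)^2}{|x|+|y|}\le 2|x-y|, \tag{2}$$

where the fraction is read as zero if $x=y=0$.

## 4 Strong extensions and junction trees

A credal network associates a local credal set $K(X|\pi)$ with each variable $X$ of a directed acyclic graph and each value $\pi$ of its parents. Local sets are specified separately, by lists of vertices. A local set is *precise* if it has one vertex, and *imprecise* otherwise. A *selection* $\sigma$ chooses a vertex $\theta_\sigma(\cdot|\pi)$ of every local set, and so determines a Bayesian network. The *strong extension* is the convex hull of these Bayesian networks [4].

A *junction tree* is a tree whose nodes, called *clusters*, are sets of variables. Each variable lies in some cluster together with its parents, and the clusters containing a given variable form a connected subtree. Bounded treewidth means that such a tree exists with clusters of bounded size.

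A *weighted network* consists of a credal network, a junction tree, evidence $E$ that fixes some variables, and a positive likelihood $w_C$ on the configurations of each cluster $C$. A likelihood has the same effect as an observed child of the variables in $C$. Each selection gives the posterior

$$p_\sigma(\mathbf x)\ \propto\ I_E(\mathbf x)\prod_i\theta_\sigma(x_i|\pi_i)\prod_C w_C(\mathbf x_C). \tag{3}$$

Given a queried variable $X_Q$ and a function $h(X_Q)$ with values in $[0,1]$, define

$$\rho(\sigma)=E_{p_\sigma}[h(X_Q)],\qquad \rho^*=\max_\sigma\rho(\sigma),\qquad g(\sigma)=\rho^*-\rho(\sigma).$$

The number $\rho^*$ is the upper posterior expectation in the strong extension, and $g(\sigma)$ is the *gap* of $\sigma$. Upper probabilities correspond to indicator functions $h$. Lower expectations are obtained from $1-h$.

A weighted network is *$\mu$-positive*, for $\mu>0$, if all entries of all vertices of imprecise sets are at least $\mu$, and $E$ has positive probability. Precise sets may contain zeros. In such a network all posteriors have the same support. Configurations of posterior probability zero are omitted from now on.

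Root the junction tree at a cluster containing $X_Q$. Assign the table and the evidence indicator of each variable to a cluster containing that variable and its parents. Denote by $f_C$ the product of $w_C$ with the factors assigned to $C$. By inserting copies of clusters with $f_C=1$, arrange that each cluster has at most two children.

The *separator* $S_C$ is the intersection of $C$ with its parent. The *message* of $C$ is

$$u_C(s)=\sum_{c\text{ extending }s} f_C(c)\prod_{C'\text{ child of }C}u_{C'}(c_{S_{C'}}), \tag{4}$$

where $s$ is a configuration of $S_C$. The message depends only on the part of the selection in the subtree of $C$. The summand divided by $u_C(s)$ equals $p_\sigma(c|s)$. Given $s$, the variables of the subtree are independent of $X_Q$ [10].

## 5 Perturbed credal networks

An *instance* consists of a credal network, a junction tree, a query $h(X_Q)$, evidence of positive upper probability, and a number $\epsilon\in(0,1/2]$. Its length is denoted by $N$.

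**Definition 1** *The* $b$-bit perturbation *of an instance is the following random weighted network. Each occurrence of $U$ denotes a new independent variable, uniform on $\{0,2^{-b},\dots,1-2^{-b}\}$.*

- *For each cluster $C$ and each configuration $c$, set $w_C(c)=1+\epsilon U$.*
- *Replace each imprecise set $K(X|\pi)$ by $(1-\epsilon)K(X|\pi)+\epsilon\xi$. Here $\xi(x)=(1+U)/(2k)$ for all values $x$ except a fixed one, which receives the remaining mass.*

The first step is a global perturbation: it moves each joint density within a constant density ratio neighborhood [4, Section 9]. The second step preserves the shape of each local set. The result is always $\epsilon/(2k)$-positive.

**Theorem 2** *For fixed $k$ and $d$, there are an algorithm and a polynomial $b_0$ with the following properties. Take any instance of length $N$, any $b\ge b_0(N)$, and run the algorithm on the $b$-bit perturbation.*

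1. *For every outcome, the algorithm returns the exact value $\rho^*$ of the perturbed network and a selection attaining it.*
2. *For every $\delta\in(0,1)$, with probability at least $1-\delta$ it halts in time polynomial in $N$, $b$, $1/\epsilon$ and $1/\delta$.*

**Example 3** *Take a hidden Markov model of fixed order $j$, with imprecise transitions, where each observation is a precise noisy function of the last $j+1$ states. Each cluster already carries an observed child. The factors $w_C$ then amount to small relative errors in the likelihoods of the observations.*

Two familiar routes to smoothed bounds do not give Theorem 2. One combines an approximation scheme with a polynomially large difference between the best and the second best solution [3]. In a long chain, however, a local set far from the query can have exponentially small influence after perturbation. The other bounds the number of vertices of a low-dimensional projection [9]. Proposition 11 rules that out.

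## 6 Exact inference: Theory and algorithms

This section involves no randomness. Fix a $\mu$-positive weighted network and a query, of total length $L$.

### 6.1 Gradients and a condition number

A *local event* is an assignment of values to some of the variables of one cluster. The *signed mass* of an event $A$ is

$$m_\sigma(A)=E_{p_\sigma}\big[(h-\rho(\sigma))I_A\big].$$

The network can be modified along $O(L)$ *directions*, of two kinds. Denote by $D_z(\sigma)$ the derivative of $\rho(\sigma)$ along direction $z$, at $\eta=0$.

- The *tilt* of a local event $A$ takes one fixed cluster containing the variables of $A$, and multiplies its likelihood by $e^\eta$ on $A$. The derivative is $m_\sigma(A)$.
- A *shift* takes an imprecise set $K(X|\pi)$ and two values $x,x'$, and moves mass $\eta$ from $x'$ to $x$ in every vertex. The derivative is $a_\sigma(x)-a_\sigma(x')$, where
$$a_\sigma(x)=\frac{m_\sigma(X=x,\ \mathrm{pa}(X)=\pi)}{\theta_\sigma(x|\pi)}.$$

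In both cases $|D_z|\le1/\mu$. The derivative of $m_\sigma(B)$ along the tilt of $A$ is

$$H_\sigma(A,B)=m_\sigma(A\cap B)-p_\sigma(A)m_\sigma(B)-p_\sigma(B)m_\sigma(A). \tag{5}$$

For a given selection, all these quantities are computed by standard Bayesian network inference.

**Definition 4** *The* condition number *$\kappa\in[1,\infty]$ is the least number such that, for all selections $\sigma,\tau$, directions $z$ and local events $A,B$,*

$$|\psi(D_z(\sigma))-\psi(D_z(\tau))|^2\le\kappa\max(g(\sigma),g(\tau)), \tag{6}$$

$$H_\sigma(A,B)^2\le\kappa\,\big(|m_\sigma(A)|+g(\sigma)\big)\big(|m_\sigma(B)|+g(\sigma)\big). \tag{7}$$

*It is infinite if no finite number has this property.*

Expression (6) says that nearly optimal selections have nearly equal gradients. Expression (7) says that, near the optimum, an event with little influence interacts only weakly with other events.

**Theorem 5** *Whenever algorithm* REFINE *(Figure 2) halts, it returns an optimal selection. If $\kappa$ is finite, it halts in time polynomial in $L$, $1/\mu$ and $\kappa$. The value of $\kappa$ is not supplied to the algorithm.*

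### 6.2 Messages of nearly optimal selections

The algorithm keeps a current selection $\hat\sigma$, an accuracy $T\in(0,1]$, and a trial value $\beta\ge1$ for the condition number. Hats indicate quantities computed from $\hat\sigma$. For a local event $A$, define

$$M(A)=|\hat m(A)|+T,\qquad \omega(A)=\sqrt{T/M(A)}\le 1.$$

**Definition 6** *The triple $(\hat\sigma,T,\beta)$ is* verified *if $g(\hat\sigma)\le T$ and, for all $\sigma,\tau,z,A,B$,*

$$|\psi(D_z(\sigma))-\psi(D_z(\tau))|^2\le\beta\max(T,g(\sigma),g(\tau)), \tag{8}$$

$$\hat H(A,B)^2\le\beta\,M(A)M(B). \tag{9}$$

Put $W=L\beta/\mu$. The notation $x\lesssim y$ means $x\le W^{c}y$ for a constant $c$.

**Lemma 7** *If the triple is verified and $g(\sigma)\le2T$, then for every imprecise set $K(X|\pi)$ and every $x$,*

$$\left|\log\frac{\theta_\sigma(x|\pi)}{\hat\theta(x|\pi)}\right|\lesssim\omega(X=x,\ \mathrm{pa}(X)=\pi).$$

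The next lemma is the central step. A direct induction would lose a factor at every level of the junction tree. The proof uses an exact relative entropy identity instead, in which the errors of different clusters add.

**Lemma 8** *If the triple is verified and $g(\sigma)\le2T$, then for every non-root cluster $C$ there is a number $\lambda_C$ such that the message of $\sigma$ satisfies, for all $s$,*

$$\left|\log\frac{u_C(s)}{\hat u_C(s)}-\lambda_C\right|\lesssim\omega(s).$$

### 6.3 Propagation of lists

Algorithm PROPAGATE (Figure 1) passes lists of partial selections toward the root. It uses constants $c_1,c_2,c_3$, chosen sufficiently large in that order. Besides each message $u$, it tracks the derivative $\partial_zu$ along one direction $z$. This derivative is needed to verify Expression (8) at the next accuracy.

> Given $(\hat\sigma,T,\beta)$ and $z$, visit the clusters from the leaves to the root. At cluster $C$:
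>
> (1) Form all *candidates*: a choice of vertices for the local sets assigned to $C$, together with one member of the list of each child. If $C$ is the root, return all candidates.
>
> (2) Take $s_0$ minimizing $\omega(s)$. For each candidate with message $u$, put
> $$r(s)=\frac{u(s)/\hat u(s)}{u(s_0)/\hat u(s_0)}.$$
> Discard the candidate unless $|\log r(s)|\le W^{c_1}\omega(s)$ for all $s$.
>
> (3) Group the candidates into *cells* according to the vector $(\lfloor\log_2r(s)\rfloor)_s$. In each cell fix a member $r^\circ$, and define the score
> $$\Psi(r)=\sum_s\hat m(s)\,r(s)/r^\circ(s).$$
> Discard the candidates whose score is more than $W^{c_2}T$ below the best score in their cell.
>
> (4) Represent each remaining candidate by the vector $(u,\partial_zu)/u(s_0)$. In each cell, choose among these vectors a basis of their span with maximum volume. Round the coordinates in this basis down to multiples of $W^{-c_3}$, and keep one candidate for each rounded vector. The candidates kept form the list of $C$.

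Fig. 1. PROPAGATE: Pruning around the current selection.

The test in step (2) need only be evaluated up to a factor of two, erring toward keeping the candidate. Everything else is rational arithmetic.

**Lemma 9** PROPAGATE *runs in time polynomial in $W$ and the length of $T$. If the triple is verified, then for every $\sigma$ with $g(\sigma)\le T$ the returned list contains a selection $\sigma'$ such that*

$$|\rho(\sigma')-\rho(\sigma)|\le T/4,\qquad|\psi(D_z(\sigma'))-\psi(D_z(\sigma))|\le\sqrt T.$$

### 6.4 Refinement and verification

Expression (8) concerns exponentially many selections. By Lemma 9, the returned lists represent both the values and the derivatives of all nearly optimal selections. The expression can therefore be checked on the lists.

> Start with $\beta=\lceil32/\mu\rceil$. Whenever a test fails, double $\beta$ and return to step (1).
>
> (1) Set $T=1$ and take any selection $\hat\sigma$.
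>
> (2) Test Expression (9) for all pairs of local events.
>
> (3) Run PROPAGATE for each direction $z$, obtaining lists $\mathcal L_z$. Then replace $\hat\sigma$ by a member of these lists with the largest value.
>
> (4) For each $z$, and all $\sigma',\tau'\in\mathcal L_z$ with values at least $\rho(\hat\sigma)-5T/4$, test that
> $$|\psi(D_z(\sigma'))-\psi(D_z(\tau'))|^2\le\beta T/8.$$
>
> (5) Halve $T$. If $T<16^{-L}$, return $\hat\sigma$ and its value. Otherwise go to step (2).

Fig. 2. REFINE: Exact inference with a strong extension.

## 7 The condition number of a perturbed network

**Theorem 10** *There is a polynomial $b_0$ such that, for every instance of length $N$, every $b\ge b_0(N)$ and every $\delta\in[2^{-N},1)$, the $b$-bit perturbation satisfies*

$$\kappa\le\mathrm{poly}(N,1/\epsilon,1/\delta)$$

*with probability at least $1-\delta$.*

The proof studies $\rho^*$ as a function of the noise. Along each direction this function is an upper envelope, so its derivative can only jump upward. Large changes of the derivative must then be rare, which gives Expression (6). This is a quantitative version of the classical fact that convex functions are twice differentiable almost everywhere. Expression (7) follows by comparing two nearby outcomes of the noise at which the same event has little influence.

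## 8 Convex hulls and unperturbed likelihoods

The first result of this section shows that an algorithm that constructs the posterior credal set cannot attain the bound of Theorem 2.

**Proposition 11** *There is $\epsilon_0>0$ and, for each $n$, a polytree with $2n+1$ variables and a junction tree with $k=d=3$, with the following property. For every $\epsilon\le\epsilon_0$ and every outcome of the perturbation, the posterior credal set of the queried variable has $2^n$ vertices.*

The second shows that the likelihoods cannot simply be dropped from Definition 1.

**Proposition 12** *Suppose that $\epsilon\le1/8$, that imprecise sets are perturbed as in Definition 1, and that all likelihoods equal one. Exact inference remains NP-hard for $k=3$ and $d=4$, by a reduction that is valid for every outcome.*

## 9 Conclusion

With bounded treewidth and a bounded number of values, hard inferences in strong extensions are unstable. They occupy a small fraction of every neighborhood obtained by contaminating the imprecise sets and attaching weak likelihoods to the clusters. Elsewhere, junction tree propagation guided by the gradient finds an optimal selection, and verifies its optimality, in polynomial time.

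The polynomial has large degree, and no claim of practical efficiency is made. Nor does Theorem 2 cover, in general, perturbations confined to the conditional probability tables. Can the lists be made short enough for implementation? Do similar bounds hold for lower and upper variances [4, Section 10]?

## A Proofs

Suppose the triple is verified. By Expressions (1) and (8), any two selections with gaps at most $T'$, where $T'\ge T$, satisfy

$$|D_z(\tau)-D_z(\sigma)|\lesssim\sqrt{T'|D_z(\sigma)|}+T'. \tag{A.1}$$

In particular, if $g(\sigma)\le2T$, then for every local event $A$,

$$|m_\sigma(A)-\hat m(A)|\lesssim\sqrt{TM(A)}=T/\omega(A). \tag{A.2}$$

**PROOF (Lemma 7).** Write $\theta$ and $\hat\theta$ for the two vertices, $\Delta=\theta-\hat\theta$, and $\hat m(x)$, $\hat p(x)$ for the signed mass and probability of $\{X=x,\mathrm{pa}(X)=\pi\}$. Since the entries of the vertices lie in $[\mu,1]$, it suffices to prove that

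$$V:=\sum_x|\hat m(x)|\,\Delta(x)^2\lesssim T.$$

Obtain $\tau$ from $\hat\sigma$ by replacing the single vertex $\hat\theta$ with $\theta$. The normalizing constant in Expression (3) is multiplied by some $\nu\in[\mu,1/\mu]$, and

$$\rho(\tau)-\rho(\hat\sigma)=\nu^{-1}\sum_x\hat a(x)\Delta(x).$$

The opposite replacement in $\sigma$ gains at most $2T$, so $-\sum_xa_\sigma(x)\Delta(x)\lesssim T$.

Take $x_1$ minimizing $|\hat a(x)|$. Since $\sum_x\Delta(x)=0$, the coefficients in these two sums can be replaced by the shift derivatives $\hat a(x)-\hat a(x_1)$ and $a_\sigma(x)-a_\sigma(x_1)$. The first of these has modulus $\lesssim|\hat m(x)|$. By Expression (A.1), they differ by $\lesssim\sqrt{T|\hat m(x)|}+T$. The Cauchy–Schwarz inequality now gives

$$T':=\max(T,g(\tau))\lesssim T+\sqrt{TV}. \tag{A.3}$$

Direct computation shows that

$$m_\tau(x)=\frac{\theta(x)}{\nu\hat\theta(x)}\Big(\hat m(x)-(\rho(\tau)-\rho(\hat\sigma))\hat p(x)\Big),$$

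and so $|a_\tau(x)-\hat a(x)/\nu|\lesssim T'$. Note that $y|v|\lesssim\sqrt{T'y}+T'$ and $|v|\lesssim1$ together imply $yv^2\lesssim T'$. Applying Expression (A.1) to $\hat\sigma$ and $\tau$, first for tilts and then for shifts, therefore yields

$$|\hat m(x)|\left(\frac{\theta(x)}{\hat\theta(x)}-\nu\right)^2\lesssim T',\qquad|\hat a(x)-\hat a(x_1)|\,(\nu-1)^2\lesssim T'. \tag{A.4}$$

Put $\bar a=\max_x|\hat a(x)|$. If $|\hat a(x_1)|\le\bar a/2$, the second inequality gives $\bar a(\nu-1)^2\lesssim T'$. Otherwise $|\hat m(x)|\ge\mu\bar a/2$ for all $x$. The same bound then follows from the first inequality, because

$$1-\nu=\sum_x\hat\theta(x)\big(\theta(x)/\hat\theta(x)-\nu\big).$$

As $|\hat m(x)|\le\bar a$, the number $\nu$ can be replaced by $1$ in the first inequality of Expression (A.4). Thus $V\lesssim T'\lesssim T+\sqrt{TV}$, and $V\lesssim T$.

**PROOF (Lemma 8).** Write $p=p_\sigma$ and $m=m_\sigma$. For a non-root cluster $C$, define

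$$\ell_C(s)=\log\frac{u_C(s)}{\hat u_C(s)},\qquad e_C(s)=\sum_c\hat p(c|s)\log\frac{\hat p(c|s)}{p(c|s)}\ge0.$$

Express both conditional probabilities through Expression (4), take logarithms, and average with respect to $\hat p(\cdot|s)$:

$$\ell_C(s)=e_C(s)+\sum_c\hat p(c|s)\left(\log\frac{f_C(c)}{\hat f_C(c)}+\sum_{C'\text{ child of }C}\ell_{C'}(c_{S_{C'}})\right).$$

Expanding recursively, with the Markov property of the junction tree, gives

$$\ell_C(s)=\sum_B\hat p(B|s)\,e(B). \tag{A.5}$$

The sum has $O(L)$ terms, of two kinds:

- $B$ is a configuration of the separator of a cluster $C'$ in the subtree of $C$, including $C$ itself, and $e(B)=e_{C'}(B)$.
- $B=\{X=x,\mathrm{pa}(X)=\pi\}$ for an imprecise set assigned to the subtree, and $e(B)=\log(\theta_\sigma(x|\pi)/\hat\theta(x|\pi))$.

*First claim: $|e(B)|\lesssim\omega(B)$.* For the second kind this is Lemma 7. For the first kind, take a configuration $c$ of $C'$ extending $B$. Conditional independence gives $m(c)=p(c|B)m(B)$, and likewise with hats. Hence $M(c)\le M(B)$ and

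$$\big(p(c|B)-\hat p(c|B)\big)\hat m(B)=m(c)-\hat m(c)-p(c|B)\big(m(B)-\hat m(B)\big).$$

Expression (A.2), together with $T\le\sqrt{TM(B)}$, gives $|p(c|B)-\hat p(c|B)|\lesssim\omega(B)$. The ratio of these two probabilities lies between $\mu^{2L}$ and $\mu^{-2L}$. The claim follows from the inequality

$$x\log(x/y)\le(1+\log(x/y))(x-y),\qquad x\ge y>0.$$

*Second claim: $|\hat p(B|s)-\hat p(B)|\lesssim\omega(s)/\omega(B)$.* This is trivial if $M(B)\ge M(s)$, so suppose otherwise. Conditional independence gives $\hat m(s\cap B)=\hat m(s)\hat p(B|s)$. Expression (5) becomes

$$\hat m(s)\big(\hat p(B|s)-\hat p(B)\big)=\hat H(s,B)+\hat p(s)\hat m(B).$$

By Expression (9), the right side has modulus $\lesssim\sqrt{M(s)M(B)}$. Also $T\le\sqrt{M(s)M(B)}$. Consequently

$$M(s)\,|\hat p(B|s)-\hat p(B)|\lesssim\sqrt{M(s)M(B)},$$

which is the claim.

Finally, take $\lambda_C=\sum_B\hat p(B)e(B)$ and subtract it from Expression (A.5). By the two claims, every term of the difference has modulus $\lesssim\omega(s)$.

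**PROOF (Lemma 9).** After step (2) there are $W^{O(1)}$ cells. The vectors in step (4) have dimension at most $2k^d$, so a basis of maximum volume can be found by exhaustive search. By Cramer's rule, all coordinates in this basis lie in $[-1,1]$. Each list therefore has size $W^{O(1)}$, regardless of the sizes of earlier lists. A cluster has at most two children and $O(1)$ local sets, so it has $W^{O(1)}$ candidates. Each message belongs to an actual partial selection and has polynomial length. This proves the time bound.

Now take $\sigma$ with $g(\sigma)\le T$, and modify it as the clusters are visited. Two properties are maintained: its gap is at most $2T$, and its restriction to each maximal finished subtree belongs to the corresponding list. When a non-root cluster $C$ is visited, the restriction of the current $\sigma$ to the subtree of $C$ is thus a candidate. Denote its ratios by $r$.

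*Step (2).* The candidate survives by Lemma 8, because $\omega(s_0)\le\omega(s)$.

*Step (3).* Take another candidate $r'$ in the same cell, and complete it to a selection $\sigma'$ by using $\sigma$ outside the subtree. The quotient $q(s)=r'(s)/r(s)$ lies in $[1/2,2]$, and $|q(s)-1|\lesssim\omega(s)$ by step (2). The same bounds hold for $r(s)/r^\circ(s)$. The replacement does not change the expectation of $h$ given $s$, so

$$\rho(\sigma')-\rho(\sigma)=\frac{G}{\sum_sp_\sigma(s)q(s)},\qquad G=\sum_sm_\sigma(s)(q(s)-1).$$

The denominator lies in $[1/2,2]$. Expression (A.2) and $|\hat m(s)|\omega(s)\le T/\omega(s)$ give

$$\left|m_\sigma(s)-\hat m(s)\frac{r(s)}{r^\circ(s)}\right|\lesssim\frac{T}{\omega(s)}.$$

Multiplying by $|q(s)-1|$ and summing,

$$|\Psi(r')-\Psi(r)-G|\lesssim T. \tag{A.6}$$

No selection exceeds $\rho^*$, so $G\le4T$. Hence $r$ survives step (3) when $c_2$ is large. Conversely, Expression (A.6) shows that every survivor in this cell gives a selection with $g(\sigma')\lesssim T$.

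*Step (4).* Keep the selection outside the subtree fixed. Denote by $Z$ the normalizing constant in Expression (3), and by $Z_h$ the unnormalized expectation of $h$. These numbers and their derivatives along $z$ are linear in $(u,\partial_zu)$. So are

$$\varphi_1=Z_h-\rho(\sigma)Z,\qquad\varphi_2=\partial_zZ_h-\rho(\sigma)\,\partial_zZ-D_z(\sigma)Z.$$

Both forms vanish at $\sigma$. At another candidate $\sigma'$,

$$\frac{\varphi_1}{Z}=\rho(\sigma')-\rho(\sigma),\qquad\frac{\varphi_2}{Z}=D_z(\sigma')-D_z(\sigma)+\frac{\varphi_1}{Z}\cdot\frac{\partial_zZ}{Z},$$

where $|\partial_zZ/Z|\le1/\mu$. By Expression (A.1), all survivors in the cell satisfy

$$|\varphi_1/Z|\lesssim T,\qquad|\varphi_2/Z|\lesssim\sqrt{T|D_z(\sigma)|}+T.$$

After division by $u(s_0)$, the value of $Z$ varies by a factor of at most two in the cell.

Put $\gamma=W^{-c_3}$, and let $\sigma'$ be the kept candidate with the same rounded coordinates as $\sigma$. The difference of their vectors is a combination of at most $2k^d$ vectors of survivors, with coefficients of modulus at most $\gamma$. By linearity,

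$$|\rho(\sigma')-\rho(\sigma)|\lesssim\gamma T,\qquad|D_z(\sigma')-D_z(\sigma)|\lesssim\gamma\big(\sqrt{T|D_z(\sigma)|}+T\big).$$

Use the first bound of Expression (2) if $|D_z(\sigma)|\ge T$, and the second otherwise. It follows that $\psi(D_z)$ changes by $\lesssim\sqrt{\gamma T}$. None of the hidden factors depends on $c_3$.

Replace $\sigma$ by $\sigma'$ and continue. There are $O(L)$ replacements. For large $c_3$, their total effect is at most $T/4$ on the value and at most $\sqrt T$ on $\psi(D_z)$. In particular the gap stays below $2T$.

**PROOF (Theorem 5).** The invariant on entering step (2) is that $g(\hat\sigma)\le T$ and Expression (8) holds. It is true for $T=1$, because $|D_z|\le1/\mu$.

If the test in step (2) passes, the triple is verified. Lemma 9, applied to an optimal selection, shows that the new $\hat\sigma$ has gap at most $T/4$.

Take $\sigma,\tau$ with gaps at most $T$. Their representatives in $\mathcal L_z$ have values at least $\rho^*-5T/4$, so they are examined in step (4). If that test passes, then, as $\beta\ge32$,

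$$|\psi(D_z(\sigma))-\psi(D_z(\tau))|\le\sqrt{\beta T/8}+2\sqrt T\le\sqrt{\beta T/2}.$$

For pairs with a larger gap, Expression (8) does not change when $T$ is halved. The invariant is thus preserved.

The product of all denominators in the input is at most $2^L$, and $Z\le2^L$. Every $\rho(\sigma)$ is therefore a fraction with denominator at most $4^L$. A gap below $16^{-L}$ must be zero, so the output is optimal.

Suppose $\beta\ge12\kappa$. The test in step (2) passes by Expression (7). The selections examined in step (4) have gaps at most $3T/2$, so that test passes by Expression (6). Hence $\beta$ never exceeds $O(\kappa+1/\mu)$. For each $\beta$ there are $O(L)$ rounds. Each takes polynomial time, by Lemma 9 and because step (4) compares algebraic numbers of bounded degree.

**PROOF (Theorem 10).** Put $\mu=\epsilon/(2k)$. First take the variables $U$ uniform on $[0,1]$. Rounding them down to $b$ bits produces Definition 1.

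Use $\log w_C(c)$ and the free entries of the vectors $\epsilon\xi$ as coordinates. They are independent, have densities $O(1/\epsilon)$, and range over a box with sides of length at most one. Each direction is now a fixed vector with $O(1)$ nonzero entries, all equal to $\pm1$. Conditioning on the other coordinates and applying Fubini's theorem gives the following principle:

(∗) If a set meets every line in a given direction in measure at most $\alpha$, its probability is at most $\alpha\cdot\mathrm{poly}(1/\epsilon)$.

*Part 1: Very small values vanish identically.* Consider the functions $\rho(\sigma)-\rho(\tau)$ and $m_\sigma(A)$ of the variables $U$. There are $2^{O(N)}$ of them, because there are at most $2^N$ selections. Each is a polynomial divided by a product of two normalizing constants, and that product is at most $4^N$. The polynomial has degree at most two in each of $J=O(N)$ variables. Its nonzero coefficients have modulus at least $a_0=2^{-\mathrm{poly}(N)}$.

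For $\alpha<1$, a nonzero polynomial of this kind has modulus at least $a_0\alpha^{2J}$ with probability at least $1-4J\alpha$. To see this, apply induction to the leading coefficient in the last variable. Given the other variables, the last one is within $\alpha$ of one of the at most two roots with probability at most $4\alpha$.

A union bound gives a power of two $t=2^{-\mathrm{poly}(N)}$, with $t\le1/64$, such that the following holds with probability at least $1-2^{-N}/3$. Each of these functions is either identically zero or has modulus at least $4t$.

*Part 2: Regular points.* Denote by $F$ the value $\rho^*$ as a function on the box, and restrict it to a line in direction $z$. Each $\rho(\sigma)$ is a ratio of affine functions of $e^\eta$ (for a tilt) or of $\eta$ (for a shift). Differentiation gives

$$|\rho'|\le1/\mu,\qquad|\rho''|\le(2/\mu)|\rho'|. \tag{A.7}$$

The envelope $F$ has finitely many smooth pieces, and $F'$ jumps upward between them. Put $\Lambda(x)=\operatorname{sign}(x)\log(1+|x|/t)$. By Expression (A.7), the function $\Lambda(F'(\eta))+2\eta/\mu$ is nondecreasing. Its total increase is at most

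$$V_0=2\log(1+1/(\mu t))+2/\mu=\mathrm{poly}(N,1/\epsilon).$$

Take a large parameter $R\ge2/\mu$. The Hardy–Littlewood maximal inequality [14, Theorem 7.4] implies the following for any nondecreasing function with total increase $V_0$. Outside a set of measure $O(V_0/R)$, all difference quotients based at a point are at most $R$.

Exclude also the corners of $F$ and the points within $1/(2R)$ of the ends of the segment. Take a remaining point as the origin, and write $F_z=F'(0)$. For $|\eta|\le1/(2R)$,

$$|\Lambda(F'(\eta))-\Lambda(F_z)|\le2R|\eta|\le1,$$

and so $|F'(\eta)-F_z|\le2eR|\eta|(|F_z|+t)$. Integration gives

$$F(\eta)\le F(0)+\eta F_z+3R\eta^2(|F_z|+t),\qquad|\eta|\le1/(2R). \tag{A.8}$$

Call a point *regular for $z$* if $F_z$ exists, this segment lies in the box, and Expression (A.8) holds. On each line, the other points have measure $O(V_0/R)$.

On the same segment, Expression (A.7) shows that the value of $\sigma$ is at least $\rho(\sigma)+\eta D_z(\sigma)-R\eta^2|D_z(\sigma)|$. Starting from a regular point, the gap $g^\eta(\sigma)$ at the displaced point therefore satisfies

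$$0\le g^\eta(\sigma)\le g(\sigma)+\eta\big(F_z-D_z(\sigma)\big)+3R\eta^2S, \tag{A.9}$$

where $S=|F_z|+|D_z(\sigma)|+t$. The choice $\eta=(D_z(\sigma)-F_z)/(6RS)$ gives $(D_z(\sigma)-F_z)^2\le12RS\,g(\sigma)$. Apply Expression (2), distinguishing whether $|F_z|+|D_z(\sigma)|\ge t$. At every regular point and for every $\sigma$,

$$|\psi(D_z(\sigma))-\psi(F_z)|^2\le48R\,g(\sigma)+2t. \tag{A.10}$$

*Part 3: Second derivatives.* Identify local events with their tilts. For a local event $B$ and a power of two $v\in[t,1]$, denote by $\mathcal G(B,v)$ the set of points that are regular for $B$ and satisfy $|F_B|\le v$.

Take a local event $A$ and a power of two $\eta_0\in[t/R,1]$. Call a point of $\mathcal G(B,v)$ *isolated* if no tilt of $A$ with $\eta_0/R\le|\eta|\le\eta_0$ takes it to a point of $\mathcal G(B,v)$. On a line in direction $A$, two isolated points in an interval of length $\eta_0$ are less than $\eta_0/R$ apart. The isolated points on the line thus have measure at most $2/R$.

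There are $O(N^2\log^2(R/t))$ choices of $(A,B,v,\eta_0)$. By (∗), some $R=\mathrm{poly}(N,1/\epsilon,1/\delta)$ makes the following true with probability at least $1-\delta$: the conclusion of Part 1 holds, the random point is regular for all directions, and it is isolated for no such choice. Fix such a point. In the rest of this proof, $\lesssim$ hides powers of $R$.

Take any $\sigma$, drop it from the notation, and put $T=g(\sigma)+t$ and $M(A)=|m(A)|+T$. Expressions (1) and (A.10) give

$$|F_A-m(A)|\lesssim\sqrt{TM(A)},\qquad|F_A|\lesssim M(A).$$

Take local events with $M(B)\le M(A)$; this is no restriction, since $H$ is symmetric. Choose the least admissible $v\ge|F_B|$, so that $v\lesssim M(B)$. Choose the power of two $\eta_0$ so that

$$\frac1{4R}\sqrt{\frac{M(B)}{M(A)}}\le\eta_0\le\frac1{2R}\sqrt{\frac{M(B)}{M(A)}}.$$

This choice is admissible because $t\le M(B)\le M(A)\le3$. The point is not isolated, so some tilt $\eta$ of $A$, with $\eta_0/R\le|\eta|\le\eta_0$, leads to a point of $\mathcal G(B,v)$. Expression (A.9) gives

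$$g^\eta(\sigma)\lesssim T+\eta^2M(A)\lesssim M(B).$$

Apply Expression (A.10) at the tilted point, in direction $B$. The signed mass there satisfies $|m^\eta(B)|\lesssim M(B)$.

On the other hand, with $y=e^\eta-1$,

$$m^\eta(B)=\frac{m(B)+y\,m(A\cap B)}{1+y\,p(A)}-\frac{y\,m(A)\big(p(B)+y\,p(A\cap B)\big)}{(1+y\,p(A))^2}.$$

Since $|m(A\cap B)|\le|H(A,B)|+2M(A)$, Taylor expansion gives

$$m^\eta(B)=m(B)+\eta H(A,B)+O\big(\eta^2(|H(A,B)|+M(A))\big).$$

For large $R$, the part of the remainder that contains $H$ is at most $|\eta H(A,B)|/2$. Thus $|\eta H(A,B)|\lesssim M(B)$, and

$$H(A,B)^2\lesssim M(A)M(B). \tag{A.11}$$

*Part 4: Rounding.* The functions $\rho(\sigma)$, $D_z(\sigma)$ and $H_\sigma(A,B)$ have partial derivatives bounded by $\mathrm{poly}(1/\mu)$. For a suitable polynomial $b_0$, rounding to $b\ge b_0(N)$ bits changes each of them by at most $t$, and each gap by at most $2t$.

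Consider Expression (6) in the rounded network. If one of the two gaps is at least $t$, it follows from Expressions (A.10) and (2), with constant $O(R)$. Otherwise $|\rho(\sigma)-\rho(\tau)|<3t$ before rounding. By Part 1 the two functions are identical, so their derivatives agree.

Consider Expression (7) in the rounded network. If both signed masses have modulus at least $t$, it follows from Expression (A.11), with constant $\mathrm{poly}(R)$. Otherwise one of them is identically zero, by Part 1. Then $H_\sigma(A,B)$, which is a derivative of that function, is zero.

Consequently $\kappa\le\mathrm{poly}(R)$.

**PROOF (Theorem 2).** Run REFINE in parallel with an enumeration of the at most $2^N$ selections, and stop when either finishes. The answer is always exact.

The perturbed network has length $\mathrm{poly}(N,b)$ and is $\epsilon/(2k)$-positive. For $\delta\ge2^{-N}$, the time bound follows from Theorems 5 and 10. For smaller $\delta$, the enumeration takes time at most $\mathrm{poly}(N,b)/\delta$.

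**PROOF (Proposition 11).** Identify the densities of a ternary variable with the points of the triangle $\mathcal T$ with corners $(-1,-1)$, $(1,-1)$ and $(0,1)$. The invertible affine maps

$$A_\pm(x,y)=\left(\frac{x}{100}\pm\frac15,\ \frac{y}{1000}\pm\frac{x}{200}\right)$$

send $\mathcal T$ into the rectangles $|x\mp0.2|\le0.01$, $|y|\le0.006$. These lie inside $\mathcal T$, so the maps are given by stochastic matrices.

Take ternary variables $X_0,\dots,X_n$ and binary roots $Y_1,\dots,Y_n$ with vacuous credal sets. The density of $X_0$ is precise. The transition from $X_{i-1}$ to $X_i$ is $A_+$ or $A_-$ according to the value of $Y_i$. The clusters are $\{X_{i-1},Y_i,X_i\}$, and $X_n$ is queried. After perturbation, the two vertices for $Y_i$ give matrices within $O(\epsilon)$ of $A_+$ and $A_-$. The posterior of $X_n$ is obtained by applying the chosen matrices in turn and normalizing.

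Consider a line that meets $\mathcal T$ and has slope $s\in[-1,1]$. The map $A_\pm$ has three properties:

1. It sends the line to a line of slope $s/10\pm1/2$, which is strictly between $-1$ and $1$.
2. It sends points of $\mathcal T$ strictly above the line to points strictly above its image.
3. The set $A_\mp\mathcal T$ lies strictly above the image line.

The last property holds because the two rectangles are $0.38$ apart, while the image line descends toward $A_\mp\mathcal T$ with slope of modulus at least $0.4$.

The lines in question form a compact family. A matrix acts on the linear form defining a line by composition with its inverse, and normalization preserves signs. For a small absolute constant $\epsilon_0$, the bound on the slope and properties 2 and 3 therefore persist for all perturbed maps.

By induction on $n$, each of the $2^n$ posteriors lies on a line with slope in $[-1,1]$ that has all the other posteriors strictly above it. Property 2 handles the selections with the same last choice, and property 3 handles the rest. All $2^n$ posteriors are thus distinct vertices of their convex hull.

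**PROOF (Proposition 12).** Mauá et al. [12, Theorem 3 and its proof] show that computing expectation bounds without evidence is NP-hard for the following rational polytrees. Variables have at most three values and at most two parents, and the only imprecise variables are binary roots with vacuous credal sets.

Take such a network with $n$ vacuous roots. Replace each by the output of a complete ternary tree of deterministic majority gates, of depth $j$, whose inputs are new vacuous roots. The result is a polytree with at most three parents per variable, so $d=4$ suffices.

After any perturbation, each new root can be given either value with error probability at most $1/8$. A majority of three independent inputs turns an error bound $e$ into $3e^2$. Each output can thus be given either value with error at most $2^{-2^j}$.

The outputs are independent under every selection. Hence the new upper expectation is at most the original one, and falls short of it by at most $n2^{-2^j}$. The original value is a multiple of the reciprocal of a known integer of polynomial length. It can therefore be recovered with $2^j$ polynomial in the input length, and then the size $O(n3^j)$ of the added trees is polynomial as well.
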